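\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\dMTP}{\mathrm{dMTP}_2}
\newcommand{\mMTP}{\mathrm{mMTP}_2}
\newcommand{\cMTP}{\mathrm{cMTP}_2}
\newcommand{\cmMTP}{\mathrm{cmMTP}_2}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{\bfseries Density Representations for Conditional Multivariate
Total Positivity without Regularity Assumptions}
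\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Conditional multivariate total positivity of order two has a density-based
form, $\cMTP$, and a measure-theoretic form, $\cmMTP$. Pramanik proved them
equivalent under absolute-continuity, positivity and continuity assumptions.
We obtain a density characterization of $\cmMTP$ for arbitrary laws, singular
ones included. On the copula scale, the property holds exactly when the law
has a finite, everywhere totally positive density representation with respect
to an explicit sum of Lebesgue measures of different dimensions. This
reference measure is determined by the diagonals of the bivariate copulas. It
follows that $\cMTP$ is equivalent to $\cmMTP$ together with a null-set
condition on each pair of conditioning variables. In particular, the two
notions agree whenever the density in the definition of $\cMTP$ exists, and
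that density exists as soon as the bivariate ones do. The unconditional case
classifies all totally positive probability measures in every dimension. We
also identify $\cmMTP$ as the weak closure of $\cMTP$, strengthen weak
convergence to convergence of densities, and reduce the Gaussian criterion to
one $M$-matrix condition for every partition and every covariance rank.
\end{abstract}

\section{Introduction}

Positive dependence can be expressed by a lattice inequality for a density, for
a distribution function, or for the probability measure itself. A function
$\varphi\geq0$ is multivariate totally positive of order two ($\MTP$) if
$\varphi(x)\varphi(x')\leq\varphi(x\wedge x')\varphi(x\vee x')$ for \emph{all}
$x,x'$, where $\wedge$ and $\vee$ act coordinatewise. Most consequences of
total positivity are derived from this pointwise inequality for a density
\cite{KR,Fallat}. Inequalities for sets, on the other hand, make sense for
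singular laws and survive weak limits \cite{CMS}. It is therefore useful to know
how far the two descriptions differ.

Let $X$ be a random vector in $\R^d$, let $(A,B)$ be a partition of
$[d]=\{1,\dots,d\}$, let $\mu_J$ be the law of $X_J$, and put
$\nu_J:=\bigotimes_{i\in J}\mu_i$. Fuchs and Wang \cite{FW} say that
$\cMTP(X_B\mid X_A)$ holds if $\mu_A$ has a $\nu_A$-density $f_A$ and, for
suitable versions,
\begin{equation}\label{eq:c}
(x,y)\longmapsto f_A(x)\,\PP(X_B\leq y\mid X_A=x)
\end{equation}
is $\MTP$. This extends a bivariate notion studied in \cite{FT}. Pramanik
\cite{P} says that $\cmMTP(X_B\mid X_A)$ holds if
\begin{equation}\label{eq:cm}
\begin{split}
&\PP(X_A\in C,\,X_B\leq y)\,\PP(X_A\in D,\,X_B\leq y')\\
&\qquad\leq\PP(X_A\in C\wedge D,\,X_B\leq y\wedge y')\,
\PP(X_A\in C\vee D,\,X_B\leq y\vee y')
\end{split}
\end{equation}
for all $y,y'$ and all Borel $C,D$ for which
$C\wedge D:=\{x\wedge x':x\in C,\,x'\in D\}$ and the analogous set $C\vee D$ are
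Borel. We also allow $B=\varnothing$. The two properties then become the
existence of an $\MTP$ density, $\dMTP(X)$, and total positivity of the measure,
$\mMTP(X)$.

The link between the two notions is \cite[Theorem~3.1]{P}, on which the
Archimedean and Gaussian characterizations of that paper rest. It gives their
equivalence when each $X_i$, $i\in A$, has a strictly positive continuous
Lebesgue density, $\mu_A\ll\nu_A$, and \eqref{eq:c} has a continuous version. It
does not cover atoms or discontinuous densities, nor the singular laws for which
\eqref{eq:cm} was introduced. In the unconditional case, Milgrom and Weber
\cite[Theorem~24]{MW} assume a density and obtain the lattice inequality for
almost all pairs of points. Colangelo, M\"uller and Scarsini \cite{CMS}
characterize $\mMTP$ by inequalities for sets and prove weak closure. The closest
earlier work is that of D\"umbgen and M\"osching \cite[Theorem~18]{DM} on
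\emph{bivariate} $\mMTP$ laws. They show that such a law consists of a part
carried by a monotone graph and a part with a totally positive density. We
borrow their device of differentiating monotone ratios along one-sided
intervals. In higher dimensions, components of several dimensions coexist, and
the meet of points from two components can lie in a third.

The first and main contribution of this paper is a density characterization that
assumes nothing about the law. Let $U$ be the distributional transform of $X_A$,
so that $U_i=F_i(X_i)$ if the distribution function $F_i$ of $X_i$ is continuous.
Define the \emph{cut sets}
\begin{equation}\label{eq:cuts}
\Gamma_{ij}:=\{t\in(0,1):\PP(U_i\leq t,\,U_j\leq t)=t\},\qquad i,j\in A.
\end{equation}
From these sets alone we construct a measure $\lambda_\Gamma$.
Theorem~\ref{thm:rep} shows that $\cmMTP(X_B\mid X_A)$ holds if and only if
\[
\PP(U\in C,\,X_B\leq y)=\int_Cf(u)\,K\bigl(u,(-\infty,y]\bigr)\,\lambda_\Gamma(du)
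\]
for a finite Borel function $f$ and a Markov kernel $K$ that make the integrand
$\MTP$ in $(u,y)$. For $B=\varnothing$ this classifies all $\mMTP$ laws on $\R^d$.

The second contribution is the exact form of the equivalence theorem.
Theorem~\ref{thm:equiv} states that, for every random vector,
\[
\cMTP(X_B\mid X_A)\iff\cmMTP(X_B\mid X_A)\text{ and }
\Gamma_{ij}\text{ is Lebesgue-null for all }i\neq j\text{ in }A.
\]
Thus all continuity and positivity assumptions in \cite[Theorem~3.1]{P} can be
dropped. Joint absolute continuity becomes a conclusion, drawn from a necessary
and sufficient condition on pairs.

The third contribution consists of applications. The weakly closed class $\cmMTP$
is exactly the closure of the smooth $\cMTP$ laws. On the copula scale, weak
convergence within this class forces local $L^1$ convergence of densities. For
Gaussian laws, \cite[Theorem~4.3]{P} gives a continuum of Hessian inequalities,
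which is reduced there to a matrix condition when $|B|=1$. We obtain the
reduction for every partition and also treat singular covariances.

Section~\ref{sec:cuts} constructs $\lambda_\Gamma$ and proves a four functions
inequality for it. Section~\ref{sec:char} contains the two characterizations,
Section~\ref{sec:app} the applications, and Section~\ref{sec:disc} a discussion.

\section{Reference measures for singular laws}\label{sec:cuts}

In this section we pass to uniform margins, define $\lambda_\Gamma$, and show that
it behaves like a product measure in lattice inequalities.

\subsection{Preliminaries and the distributional transform}

Throughout, $A=[k]$ with $1\leq k\leq d$, $Y:=X_B$ and $L_y:=(-\infty,y]$. If
$B=\varnothing$, all references to $Y$ and $y$ are to be deleted. Lebesgue measure
in dimension $m$ is $\lambda^m$. A \emph{box} is a product of non-empty bounded
intervals $(a_i,b_i]$. The meet and join of two boxes are the boxes obtained by
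taking minima and maxima of corresponding endpoints. We write $Q\preceq R$ if
every endpoint of $Q$ is at most the corresponding endpoint of $R$. We say that
$X$ satisfies the \emph{box inequality} if \eqref{eq:cm} holds whenever $C$ and $D$
are boxes.

We use the four functions theorem \cite{AD}, \cite[Theorem~2.1]{KR} in the
following form. Let $\sigma$ be a finite product of $\sigma$-finite measures on Borel
subsets of $\R$. If $\varphi_1,\dots,\varphi_4\geq0$ are integrable and
\begin{equation}\label{eq:four}
\varphi_1(u)\varphi_2(v)\leq\varphi_3(u\wedge v)\varphi_4(u\vee v)
\end{equation}
for all $u,v$, then
$\int\varphi_1\,d\sigma\int\varphi_2\,d\sigma\leq
\int\varphi_3\,d\sigma\int\varphi_4\,d\sigma$.
In particular, integrating out variables preserves $\MTP$. So do products,
pointwise limits and non-decreasing substitutions in each coordinate.

Let $q_i$ be the quantile function of $X_i$, and set
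\[
\tau_i(x,s):=F_i(x-)+s\{F_i(x)-F_i(x-)\},\qquad U_i:=\tau_i(X_i,V_i),\qquad i\in A,
\]
where the $V_i$ are independent, uniform on $(0,1)$, and independent of $X$. Then
$U_i$ is uniform and $X_i=q_i(U_i)$ almost surely \cite[Proposition~2.1]{R09}.
Moreover, $\tau_i(x,s)\leq\tau_i(x',s')$ whenever $x<x'$. We write $q$ and $\tau$ for
the coordinatewise maps. For $\varnothing\neq J\subseteq A$ and
$y\in\R^B\cup\{\infty\}$, put
\[
M_J(C,y):=\PP(U_J\in C,\,Y\leq y),\qquad\gamma_J(C):=M_J(C,\infty)=\PP(U_J\in C).
\]
The subscript is omitted when $J=A$.

\begin{lemma}[Transfer to uniform margins]\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item[(i)] If $X$ satisfies the box inequality, then for all boxes
$Q,R\subseteq(0,1]^J$ and $y,y'\in\R^B\cup\{\infty\}$,
\begin{equation}\label{eq:box}
M_J(Q,y)M_J(R,y')\leq M_J(Q\wedge R,y\wedge y')M_J(Q\vee R,y\vee y').
\end{equation}
\item[(ii)] If $\PP(X_J\in\cdot\,,Y\leq y)$ has $\nu_J$-density $\varphi$, then
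$M_J(\cdot,y)$ has Lebesgue density $\varphi\circ q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat $J=A$ and finite $y,y'$. Split $(0,1]$ at the endpoints of
$Q$ and $R$ into consecutive half-open intervals $T_1,\dots,T_m$, and let
$p_i(x,w):=\PP(\tau_i(x,V_i)\in T_w)$. If $x<x'$ and $w>w'$, then
$p_i(x,w)p_i(x',w')=0$. Hence $p_i$ is $\MTP$.

For each $t$, the function $x\mapsto\PP(\tau_i(x,V_i)\leq t)$ is non-increasing and
takes a value in $(0,1)$ at no more than one point. So there are
$x_1<\dots<x_r$ such that every $p_i(\cdot,w)$ is constant on each of the cells
$(-\infty,x_1),\{x_1\},(x_1,x_2),\dots,(x_r,\infty)$. The indicators of these cells
are the pointwise limits of those of
$(-n,x_1-\frac1n],(x_1-\frac1n,x_1],(x_1,x_2-\frac1n],\dots,(x_r,n]$.
Number the cells in increasing order. Let $p(z,y)$ be the probability that
$Y\leq y$ and $X_i$ lies in cell $z_i$ for all $i\in A$. The box inequality shows, on
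letting $n\to\infty$, that $p$ is $\MTP$. With $T_w:=\prod_iT_{w_i}$,
\[
M(Q,y)=\sum_{z,w}p(z,y)\prod_{i\in A}p_i(z_i,w_i)\,\one\{T_w\subseteq Q\}.
\]
If $T_w\subseteq Q$ and $T_{w'}\subseteq R$, then $T_{w\wedge w'}\subseteq Q\wedge R$ and
$T_{w\vee w'}\subseteq Q\vee R$. The four functions theorem for counting measure gives
\eqref{eq:box}.

(ii) The map $\tau$ carries $\nu_J\otimes\lambda^{|J|}$ to $\lambda^{|J|}$, and
$q(\tau(x,s))=x$ almost everywhere. Thus
$M_J(C,y)=\iint\one_C(\tau(x,s))\varphi(x)\,\nu_J(dx)\,ds=\int_C\varphi(q(u))\,du$.
\end{proof}

The next lemma shows that the whole diagonal lies in the support of $U$. Its
meet-of-joins construction is familiar from the description of sublattices by
bivariate constraints \cite{T}.

\begin{lemma}[Mass near the diagonal]\label{lem:diag}
If \eqref{eq:box} holds, then $\gamma((a,b]^k)\geq(b-a)^{k^2}$ for $0\leq a<b\leq1$.
\end{lemma}

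\begin{proof}
For $i,j\in A$, the box $Q_{ij}:=\{u\in(0,1]^k:u_i\leq b,\,u_j>a\}$ has measure at least
$b-a$. The join $\bigvee_jQ_{ij}$ has $i$th side $(a,b]$ and all other sides $(a,1]$. So
$\bigwedge_i\bigvee_jQ_{ij}=(a,b]^k$. By \eqref{eq:box}, both $\gamma(Q\wedge R)$ and
$\gamma(Q\vee R)$ are at least $\gamma(Q)\gamma(R)$. Apply this repeatedly.
\end{proof}

\subsection{Cut systems}

\begin{definition}\label{def:cut}
A \emph{cut system} on $A$ is a family $\Gamma=(\Gamma_{ij})_{i,j\in A}$ of relatively
closed subsets of $(0,1)$ with $\Gamma_{ii}=(0,1)$, $\Gamma_{ij}=\Gamma_{ji}$ and
$\Gamma_{ij}\cap\Gamma_{jl}\subseteq\Gamma_{il}$. Its lattice is
\begin{equation}\label{eq:Lambda}
\Lambda:=\{u\in(0,1)^k:\sgn(u_i-t)=\sgn(u_j-t)
\text{ for all }i,j\in A,\ t\in\Gamma_{ij}\},
\end{equation}
where $\sgn0=0$.
\end{definition}

The set $\Lambda$ is closed under $\wedge$ and $\vee$ because $\sgn$ is non-decreasing. It
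is Borel, since the condition for $(i,j)$ says that either $u_i=u_j$ or the closed
interval between them misses $\Gamma_{ij}$. For $u\in\Lambda$,
\begin{equation}\label{eq:tie}
u_i\in\Gamma_{ij}\quad\Longrightarrow\quad u_j=u_i.
\end{equation}
Hence ``$u_i\in\Gamma_{ij}$'' is an equivalence relation on $A$. Let $\pi(u)$ be its
partition into blocks, and let $\Lambda_\pi:=\{u\in\Lambda:\pi(u)=\pi\}$. For a partition
$\pi$, let $J(\pi)$ consist of the smallest element of each block. Then
\begin{equation}\label{eq:leader}
i\in J(\pi(u))\iff u_i\notin\textstyle\bigcup_{j<i}\Gamma_{ij},
\end{equation}
which is a condition on $u_i$ alone. Let $\iota_\pi:(0,1)^{J(\pi)}\to(0,1)^k$ copy each
coordinate to all members of its block. Its range contains $\Lambda_\pi$.

\begin{definition}\label{def:ref}
The \emph{reference measure} of $\Gamma$ is the finite measure
\[
\lambda_\Gamma(C):=\sum_\pi\lambda^{|J(\pi)|}\bigl(\iota_\pi^{-1}(C\cap\Lambda_\pi)\bigr),
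\]
where the sum runs over all partitions of $A$.
\end{definition}

If every $\Gamma_{ij}$ with $i\neq j$ is null, then $\lambda_\Gamma$ is the restriction of
$\lambda^k$ to $\Lambda$. If every $\Gamma_{ij}$ equals $(0,1)$, it is the uniform law on the
diagonal.

\begin{lemma}\label{lem:support}
For every $X$, the sets \eqref{eq:cuts} form a cut system, called the cut system of
$X_A$, and $\PP(U\in\Lambda)=1$. In particular,
$\lambda^1(\Gamma_{ij})\leq\PP(U_i=U_j)$.
\end{lemma}

\begin{proof}
The sets are closed because copulas are continuous. The other requirements hold
because $t\in\Gamma_{ij}$ means that $\{U_i\leq t\}=\{U_j\leq t\}$ almost surely. Fix
$i,j$. Choose a countable dense subset $T$ of $\Gamma_{ij}$ containing all endpoints in
$(0,1)$ of the components of $(0,1)\setminus\Gamma_{ij}$. Almost surely, the closed
interval between $U_i$ and $U_j$ misses $T$. If $U_i\neq U_j$, its interior then misses
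$\Gamma_{ij}$ by density. An endpoint lying in $\Gamma_{ij}$ would be an endpoint of a
component, and so would lie in $T$. Thus $U\in\Lambda$ almost surely. The last claim
follows from \eqref{eq:tie}.
\end{proof}

\subsection{A four functions inequality}

In general $\lambda_\Gamma$ is not dominated by any product measure. It nevertheless
satisfies the four functions inequality.

\begin{proposition}\label{prop:four}
Let $\Gamma$ be a cut system. Let $\varphi_1,\dots,\varphi_4:\Lambda\to[0,\infty)$ be Borel,
$\lambda_\Gamma$-integrable, and satisfy \eqref{eq:four} for all $u,v\in\Lambda$. Then
\[
\int\varphi_1\,d\lambda_\Gamma\int\varphi_2\,d\lambda_\Gamma\leq
\int\varphi_3\,d\lambda_\Gamma\int\varphi_4\,d\lambda_\Gamma.
\]
\end{proposition}

\begin{proof}
For $0<\varepsilon\leq1\leq n$, inequality \eqref{eq:four} survives if we replace
$\varphi_r$ by $\varphi_r\wedge n$ for $r=1,2$ and by
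$(\varphi_r+\varepsilon)\wedge(n^2/\varepsilon)$ for $r=3,4$. Since $\lambda_\Gamma$ is finite,
we may therefore assume that the functions are bounded. Extend them by zero, so
that \eqref{eq:four} holds on $(0,1)^k$. We use induction on $k$. For $k=1$ the claim is
the classical theorem.

Let $\Gamma'$ be the restriction of $\Gamma$ to $[k-1]$. Call $u\in(0,1)^{k-1}$
\emph{pinned} if $u_j\in\Gamma_{jk}$ for some $j<k$. In that case the fibre
$\Lambda(u):=\{s:(u,s)\in\Lambda\}$ is contained in $\{u_j\}$. For a bounded Borel function
$\varphi\geq0$ vanishing off $\Lambda$, put
\[
\bar\varphi(u):=
\begin{cases}
\sum_s\varphi(u,s)&\text{if $u$ is pinned},\\
\int_0^1\varphi(u,s)\,ds&\text{otherwise}.
\end{cases}
\]
If $(u,s)\in\Lambda$, then $u$ lies in the lattice of $\Gamma'$. The partition $\pi(u,s)$
arises from $\pi(u)$ by adding the block $\{k\}$ if $u$ is not pinned, and by adding $k$
to the block of $j$ if $u_j\in\Gamma_{jk}$. Grouping the terms in
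Definition~\ref{def:ref} by $\pi(u)$ therefore gives
$\int\varphi\,d\lambda_\Gamma=\int\bar\varphi\,d\lambda_{\Gamma'}$, with $\bar\varphi$ bounded and
Borel. It remains to prove
\begin{equation}\label{eq:bar}
\bar\varphi_1(u)\bar\varphi_2(v)\leq\bar\varphi_3(u\wedge v)\bar\varphi_4(u\vee v).
\end{equation}
We may assume that $\Lambda(u)$ and $\Lambda(v)$ are non-empty. If neither $u$ nor $v$ is
pinned, then neither is $u\wedge v$ or $u\vee v$, and \eqref{eq:bar} is the
one-dimensional theorem.

Otherwise, by symmetry, let $t:=u_j\in\Gamma_{jk}$, so that $\Lambda(u)=\{t\}$. Suppose that
$v_j\geq t$. Then $u\wedge v$ is pinned with $j$th coordinate $t$, and \eqref{eq:Lambda}
gives $s\geq t$ for all $s\in\Lambda(v)$. Consequently,
\begin{equation}\label{eq:slice}
\bar\varphi_1(u)\,\varphi_2(v,s)\leq\bar\varphi_3(u\wedge v)\,\varphi_4(u\vee v,s),
\qquad s\in(0,1).
\end{equation}
We claim that $v$ is pinned if and only if $u\vee v$ is. Fix $s\in\Lambda(v)$. If
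$v_l\in\Gamma_{lk}$, then $v_l=s$ and $\sgn(u_l-s)=\sgn(t-s)\leq0$, so
$u_l\vee v_l=v_l\in\Gamma_{lk}$. Conversely, suppose that $u_l\vee v_l\in\Gamma_{lk}$ but
$v_l\notin\Gamma_{lk}$. Then $v_l<u_l\in\Gamma_{lk}$, so $u_l=t$ and
$\sgn(s-t)=\sgn(v_l-t)<0$, a contradiction. This proves the claim. Summing or
integrating \eqref{eq:slice} over $s$ now gives \eqref{eq:bar}. If $v_j\leq t$, the same
argument applies with the order reversed and $\varphi_3,\varphi_4$ interchanged.
\end{proof}

\section{Characterizations through densities}\label{sec:char}

We first construct densities away from the cut sets, with a value specified at
every point. We then combine the densities of different margins into a single
$\MTP$ function, and finally return to the original scale.

\subsection{Monotone factorization and differentiation}

In this subsection \eqref{eq:box} is assumed, and $\Gamma$ is the cut system of $X_A$.
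Define the open sets
\[
O_J:=\{v\in(0,1)^J:\text{there are no }i\neq j\text{ in }J
\text{ with }v_i=v_j\in\Gamma_{ij}\}.
\]
A function of a box is \emph{monotone} if, for each $i$, it is either always
non-decreasing or always non-increasing in the $i$th side with respect to
$\preceq$. Recall that an order-preserving function $r$ from a subset of a partially
ordered set to $[0,\kappa]$ has an order-preserving extension to the whole set,
namely $x\mapsto\sup\{r(x'):x'\leq x\}$, with $\sup\varnothing=0$. Also, \eqref{eq:box}
with one of $y,y'$ equal to $\infty$ gives
\begin{equation}\label{eq:SI}
\PP(Y\leq y\mid U_J\in Q')\leq\PP(Y\leq y\mid U_J\in Q)
\quad\text{if }Q\preceq Q'\text{ and }\gamma_J(Q)\gamma_J(Q')>0.
\end{equation}

\begin{proposition}[Monotone factorization]\label{prop:factor}
Let $v\in O_J$ and $m:=3|J|-2$. There are an open cube $W\subseteq O_J$ containing $v$ and
a constant $\kappa\geq1$ such that, for each $y\in\R^B\cup\{\infty\}$,
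\[
M_J(Q,y)=\vol(Q)\prod_{l=1}^mr_l(Q)\qquad\text{for all boxes }Q\subseteq W,
\]
with monotone functions $r_l$ taking values in $[0,\kappa]$. If the coordinates of $v$
are distinct, then $W$ and $\kappa$ can be chosen to depend only on $v$ and $k$.
\end{proposition}

\begin{proof}
By \eqref{eq:SI}, an extension of $M_J(Q,y)/\gamma_J(Q)$ supplies one factor. It remains
to factor $\gamma_J(Q)/\vol(Q)$ into $3(|J|-1)$ terms, which we do by induction on $|J|$.
For $|J|=1$ the ratio is $1$.

For $|J|\geq2$ we first find a partition of $J$ into non-empty sets $S,T$, and numbers
$a,b\in(0,1)$, such that
\[
\max_{i\in S}v_i<a,\qquad\min_{j\in T}v_j>b,\qquad c:=\gamma_J(H_S\times H_T)>0,
\]
where $H_S:=(a,1]^S$ and $H_T:=(0,b]^T$. If $v$ is not constant, let $t<t'$ be its two
smallest values. Take $S:=\{i:v_i=t\}$, $a:=(2t+t')/3$ and $b:=(t+2t')/3$. Then
$c\geq(b-a)^{k^2}$ by Lemma~\ref{lem:diag}. If all $v_i$ equal $t$, then
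$t\notin\Gamma_{ij}$ for $i\neq j$ in $J$. So the random set $\{i\in J:U_i>t\}$ equals some
$S\notin\{\varnothing,J\}$ with positive probability. By continuity, $c>0$ for $a>t>b$
close to $t$.

Every box in a small cube around $v$ has the form $Q\times R$ with $Q\preceq H_S$ and
$R\succeq H_T$. Below, $Q,Q',R,R'$ range over boxes with these properties. Abbreviate
$[Q,R]:=\gamma_J(Q\times R)$. For $Q\preceq Q'$ and $R\preceq R'$, inequality \eqref{eq:box}
gives
\begin{align}
c\,[Q,R]&\leq[Q,H_T]\,[H_S,R],\label{eq:f1}\\
[Q,R]\,[Q',H_T]&\leq[Q,H_T]\,[Q',R],\label{eq:f2}\\
[Q,R']\,[H_S,R]&\leq[Q,R]\,[H_S,R'],\label{eq:f3}\\
\gamma_S(Q)\,[Q',H_T]&\leq[Q,H_T]\,\gamma_S(Q'),\label{eq:f4}\\
\gamma_T(R')\,[H_S,R]&\leq\gamma_T(R)\,[H_S,R'].\label{eq:f5}
\end{align}
Where the denominators are positive, define
\[
\rho(Q,R):=\frac{[Q,R]}{[Q,H_T]\,[H_S,R]},\qquad
\rho_S(Q):=\frac{[Q,H_T]}{\gamma_S(Q)},\qquad
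\rho_T(R):=\frac{[H_S,R]}{\gamma_T(R)}.
\]
The domain of $\rho$ is a product set. By \eqref{eq:f1}--\eqref{eq:f3}, $\rho$ is at most
$1/c$, non-decreasing in $Q$ and non-increasing in $R$. The functions $\rho_S,\rho_T$
are at most $1$. By \eqref{eq:f4} and \eqref{eq:f5}, the first is non-increasing and the
second non-decreasing. Extend all three functions, keeping their bounds and
monotonicity. Then
\[
[Q,R]=\rho(Q,R)\,\rho_S(Q)\,\rho_T(R)\,\gamma_S(Q)\,\gamma_T(R)
\]
without exception. Indeed, $\rho_S(Q)\gamma_S(Q)=[Q,H_T]$ and
$\rho_T(R)\gamma_T(R)=[H_S,R]$ always hold, and if either vanishes, then $[Q,R]=0$ by
\eqref{eq:f1}. Now apply the induction hypothesis at $v_S\in O_S$ and $v_T\in O_T$. When
the coordinates are distinct, only the first choice of $S,a,b$ occurs, and neither
that choice nor the lower bound for $c$ depends on the law.
\end{proof}

We differentiate along the boxes $Q(v,h):=\prod_{i\in J}(v_i-h_i,v_i]$, shrinking one
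side at a time. Say that a statement about $h\in(0,\infty)^k$ holds \emph{eventually}
if there are a constant $\delta_k>0$ and positive functions
$\delta_i(h_{i+1},\dots,h_k)$, $i<k$, such that it holds whenever $h_i<\delta_i$ for all
$i$. This defines a proper filter, and $\Lim$ denotes the limit along it. If the
iterated limit $\lim_{h_k\downarrow0}\cdots\lim_{h_1\downarrow0}$ exists with finite
intermediate limits, then $\Lim$ exists and has the same value. To see this, choose
$\delta_i$ so that the error in the $i$th limit is less than $\varepsilon/k$.

\begin{lemma}[Differentiation at every point]\label{lem:diff}
For every $v\in O_J$ and $y\in\R^B\cup\{\infty\}$, the limit
\[
g_J(v,y):=\Lim\frac{M_J(Q(v,h),y)}{\prod_{i\in J}h_i}
\]
exists and is finite. The function $g_J(\cdot,y)$ is Borel and is a Lebesgue density of
$M_J(\cdot,y)$ on $O_J$. On the cube $W$ of Proposition~\ref{prop:factor}, it is a
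product of $m$ functions that take values in $[0,\kappa]$ and are monotone in each
coordinate.
\end{lemma}

\begin{proof}
Let $v\in W$. For small $h$, the function $h\mapsto r_l(Q(v,h))$ is bounded and monotone
in each $h_i$. Both properties pass to a limit in one variable, so the iterated limit
$\bar r_l(v)\in[0,\kappa]$ exists. It is monotone in each $v_i$, because $Q(v,h)$
increases with $v$. Thus $g_J(\cdot,y)=\prod_l\bar r_l$ on $W$. This function is Borel,
being an iterated sequential limit of continuous functions.

The bound $M_J(Q,y)\leq\kappa^m\vol(Q)$ shows that $M_J(\cdot,y)$ has a bounded density
$\varphi$ on $W$. The quotient in the statement is the average of $\varphi$ over
$Q(v,h)$. By continuity of translations, these averages tend to $\varphi$ in $L^1(E)$ as
$\max_ih_i\to0$, for each compact $E\subset W$. Bounded convergence, applied to each of
the iterated limits in turn, gives $\int_E|g_J(\cdot,y)-\varphi|=0$. Countably many such
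sets $E$ cover $O_J$.
\end{proof}

\subsection{Representation of arbitrary laws}

\begin{theorem}[Density representation]\label{thm:rep}
For every random vector $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cmMTP(X_B\mid X_A)$ holds.
\item[(ii)] $X$ satisfies the box inequality.
\item[(iii)] There are a cut system $\Gamma$, a Borel function $f:(0,1)^k\to[0,\infty)$
vanishing off $\Lambda$, and a Markov kernel $K$ such that $g(u,y):=f(u)K(u,L_y)$ is
$\MTP$ on $(0,1)^k\times\R^B$ and
\begin{equation}\label{eq:rep}
\PP(U\in C,\,X_B\leq y)=\int_Cg(u,y)\,\lambda_\Gamma(du)
\end{equation}
for all Borel $C$ and all $y$.
\end{enumerate}
In \textup{(iii)} one can take $\Gamma$ to be the cut system of $X_A$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). To see that (iii) implies (i), note that $q$ preserves meets
and joins and that $X_A=q(U)$ almost surely. Apply Proposition~\ref{prop:four} to
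\[
g(\cdot,y)\,\one_C\circ q,\quad g(\cdot,y')\,\one_D\circ q,\quad
g(\cdot,y\wedge y')\,\one_{C\wedge D}\circ q,\quad
g(\cdot,y\vee y')\,\one_{C\vee D}\circ q.
\]

Now assume (ii), so that \eqref{eq:box} holds, and let $\Gamma$ be the cut system of
$X_A$. Let $N$ be the countable set of points that belong to some $\Gamma_{ij}$ and are
isolated from the left in it. Then
$\Lambda^\circ:=\Lambda\cap((0,1)\setminus N)^k$ is a Borel sublattice, and
$\PP(U\in\Lambda^\circ)=1$ by Lemma~\ref{lem:support}. For $u\in\Lambda^\circ$ and
$J=J(\pi(u))$ we have $u_J\in O_J$, since the elements of $J$ lie in different blocks.
Define the Borel function
\[
g_0(u,y):=g_J(u_J,y)\quad\text{for }u\in\Lambda^\circ,\qquad
g_0(u,y):=0\quad\text{otherwise}.
\]

\emph{Step 1: $g_0$ is $\MTP$.} Fix $u\in\Lambda^\circ$ and $J=J(\pi(u))$. Let $j\notin J$,
and let $i<j$ be the smallest element of its block. Then
$t:=u_i=u_j\in\Gamma_{ij}\setminus N$. Given $h_j>0$, choose
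$s\in\Gamma_{ij}\cap(t-h_j,t)$. If $h_i<t-s$, then, up to null sets,
\[
\{t-h_i<U_i\leq t\}\subseteq\{s<U_i\leq t\}=\{s<U_j\leq t\}\subseteq\{t-h_j<U_j\leq t\}.
\]
Since $i<j$, the condition $h_i<t-s$ holds eventually. Hence the constraints on the
coordinates outside $J$ are eventually redundant, that is,
$M(Q(u,h),y)=M_J(Q(u_J,h),y)$. By \eqref{eq:leader},
\begin{equation}\label{eq:uniform}
g_0(u,y)=\Lim\frac{M(Q(u,h),y)}{w(u,h)},\qquad
w(u,h):=\prod_{i=1}^kh_i^{e_i(u_i)},
\end{equation}
where $e_i$ is the indicator of the complement of $\bigcup_{j<i}\Gamma_{ij}$. This
formula is the same for all partitions. As $w$ is a product of functions of single
coordinates,
\[
w(u,h)w(v,h)=w(u\wedge v,h)w(u\vee v,h).
\]
Also $Q(u,h)\wedge Q(v,h)=Q(u\wedge v,h)$, and likewise for joins. For
$u,v\in\Lambda^\circ$, apply \eqref{eq:box} to $Q(u,h)$ and $Q(v,h)$, divide by
$w(u,h)w(v,h)$, and use the four finite limits \eqref{eq:uniform}. This gives
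\[
g_0(u,y)g_0(v,y')\leq g_0(u\wedge v,y\wedge y')\,g_0(u\vee v,y\vee y').
\]
If $u$ or $v$ lies outside $\Lambda^\circ$, the left side is zero.

\emph{Step 2: $g_0$ satisfies \eqref{eq:rep}.} Both sides vanish when $C$ misses
$\Lambda^\circ$, so let $C\subseteq\Lambda^\circ\cap\Lambda_\pi$. Put $J:=J(\pi)$ and
$E:=\iota_\pi^{-1}(C)\subseteq O_J$. If $U\in C$, then $U_J\in E$. Conversely, suppose that
$U_J\in E$ and $U\in\Lambda$. Then $U_i\in\Gamma_{ij}$ for every $i\in J$ and every $j$ in its
$\pi$-block, so $U=\iota_\pi(U_J)\in C$ by \eqref{eq:tie}. Lemma~\ref{lem:diff} now yields
\[
M(C,y)=M_J(E,y)=\int_Eg_J(v,y)\,dv=\int_Cg_0(u,y)\,\lambda_\Gamma(du).
\]

\emph{Step 3: the kernel.} Put $f(u):=g_0(u,\infty)$. Suppose that $f(u)>0$, and let
$J=J(\pi(u))$. Then
\[
G(u,y):=g_0(u,y)/f(u)=\Lim\PP\bigl(Y\leq y\mid U_J\in Q(u_J,h)\bigr).
\]
Thus $G(u,\cdot)$ is non-decreasing and has non-negative increments over boxes. The
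boxes $Q_-:=\prod_{i\in J}(0,u_i]$ and $Q_+:=\prod_{i\in J}(u_i,1]$ have positive measure
by Lemma~\ref{lem:diag}, and $Q_-\preceq Q(u_J,h)\preceq Q_+$ eventually. By
\eqref{eq:SI},
\[
\PP(Y\leq y\mid U_J\in Q_+)\leq G(u,y)\leq\PP(Y\leq y\mid U_J\in Q_-).
\]
Hence $y\mapsto\lim_nG(u,y+n^{-1}\one)$ is the distribution function of a probability
measure $K(u,\cdot)$. When $f(u)=0$, let $K(u,\cdot)$ be the point mass at the origin.
Each $K(\cdot,L_y)$ is Borel, so $K$ is a Markov kernel. Finally,
$f(u)K(u,L_y)=\lim_ng_0(u,y+n^{-1}\one)$ for all $(u,y)$. This function is $\MTP$ by
Step~1, and it satisfies \eqref{eq:rep} by Step~2 and dominated convergence.
\end{proof}

Taking $B=\varnothing$ gives a description of all totally positive measures.

\begin{corollary}\label{cor:class}
A probability measure on $\R^d$ is $\mMTP$ if and only if it is the image of
$f\,d\lambda_\Gamma$ under a map $u\mapsto(q_i(u_i))_{i\in[d]}$, where $\Gamma$ is a cut
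system on $[d]$, $f$ is a finite Borel $\MTP$ probability density with respect to
$\lambda_\Gamma$, and each $q_i$ is non-decreasing.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:rep}. For sufficiency, repeat the proof that (iii)
implies (i), which does not use uniformity of the margins.
\end{proof}

\begin{example}[A changing pattern of ties]\label{ex:ties}
Let $k=3$, $\Gamma_{12}=(0,\frac13]$, $\Gamma_{23}=[\frac23,1)$ and
$\Gamma_{13}=\varnothing$. There are three non-empty sets $\Lambda_\pi$. Define $f$ on them
as follows.
\[
\begin{array}{c|c|c|c}
\pi&\Lambda_\pi&\lambda_\Gamma(\Lambda_\pi)&f\\\hline
12|3&u_1=u_2\leq1/3,\ u_3<2/3&2/9&3/2\\
1|2|3&u_1>1/3,\ 1/3<u_2<2/3,\ u_3<2/3&4/27&9/4\\
1|23&u_1>1/3,\ u_2=u_3\geq2/3&2/9&3/2
\end{array}
\]
On $\Lambda$ the function $f$ depends only on $u_2$, so it is $\MTP$. The measure
$f\,d\lambda_\Gamma$ has uniform margins and is $\mMTP$. It has an absolutely continuous
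part and two singular parts in different planes, each of mass $1/3$.
\end{example}

\subsection{Exact relation to the density-based property}

\begin{theorem}[Density equivalence]\label{thm:equiv}
For every random vector $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cMTP(X_B\mid X_A)$ holds.
\item[(ii)] $\cmMTP(X_B\mid X_A)$ holds and $\mu_A\ll\nu_A$.
\item[(iii)] $\cmMTP(X_B\mid X_A)$ holds and $\mu_{\{i,j\}}\ll\mu_i\otimes\mu_j$ for all
$i\neq j$ in $A$.
\item[(iv)] $\cmMTP(X_B\mid X_A)$ holds and the cut sets \eqref{eq:cuts} satisfy
$\lambda^1(\Gamma_{ij})=0$ for all $i\neq j$ in $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the four functions theorem for $\nu_A$, as in
\cite[Lemma~3.1]{P}. Marginalization shows that (ii) implies (iii). Under (iii),
$(U_i,U_j)$ has a Lebesgue density by Lemma~\ref{lem:transfer}(ii). Then
Lemma~\ref{lem:support} gives (iv).

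Assume (iv), and take $f,K,g$ from Theorem~\ref{thm:rep} for the cut system of $X_A$,
with $g(\cdot,\infty):=f$. Here $\lambda_\Gamma$ is $\lambda^k$ restricted to $\Lambda$, so
$g(\cdot,y)$ is a Lebesgue density of $M(\cdot,y)$. Extend $f$ by zero, and $K$ by a fixed
probability measure, to $[0,1]^k$. Then $g$ remains $\MTP$. Since $q$ carries $\gamma$ to
$\mu_A$ and $\lambda^k$ to $\nu_A$, we have $\mu_A\ll\nu_A$.

Let $\varphi_y$ be a $\nu_A$-density of $\PP(X_A\in\cdot\,,Y\leq y)$. By
Lemma~\ref{lem:transfer}(ii), $g(\cdot,y)=\varphi_y\circ q$ almost everywhere. Therefore
\[
g(\tau(x,s),y)=\varphi_y(x)\qquad
\text{for }\nu_A\otimes\lambda^k\text{-almost every }(x,s).
\]
By Fubini's theorem, there is one $s\in(0,1)^k$ for which this holds $\nu_A$-almost
everywhere for all $y\in\mathbb Q^B\cup\{\infty\}$. For this $s$, the function
$f(\tau(\cdot,s))$ is a version of $f_A$, and $K(\tau(\cdot,s),\cdot)$ is a version of the
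conditional law of $Y$ given $X_A$. With these versions, \eqref{eq:c} equals
$g(\tau(x,s),y)$. This is $\MTP$ because each $\tau_i(\cdot,s_i)$ is non-decreasing.
\end{proof}

\begin{remark}
(i) The null-set condition can be checked on the original scale. For $i\neq j$, the
set $\Gamma_{ij}$ differs by a countable set from
\[
\{t\in(0,1):F_i(a)=F_j(b)=\PP(X_i\leq a,\,X_j\leq b)=t\text{ for some }a,b\}.
\]
Indeed, if $F_i(a)=t$, then $\{U_i\leq t\}=\{X_i\leq a\}$ almost surely, so the two sets
agree on the common range of $F_i$ and $F_j$. All but countably many $t$ outside the
range of $F_i$ satisfy $F_i(x-)<t<F_i(x)$ for some $x$. On $\{X_i=x\}$, the event
$\{U_i\leq t\}$ then has conditional probability in $(0,1)$ given $(X,V_j)$, so
$t\notin\Gamma_{ij}$. The same applies to $F_j$.

(ii) In particular, if every pair of distinct conditioning variables has support
$\R^2$, then $\cmMTP$ and $\cMTP$ are equivalent, with no density assumed. For $|A|=1$
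they are always equivalent.

(iii) Example~\ref{ex:ties}, with any independent $X_B$, shows that the null-set
condition cannot be omitted. The passage from pairwise to joint absolute continuity
relies on total positivity. It fails for $(V_1,V_2,V_1+V_2\bmod1)$.
\end{remark}

\section{Closure properties and Gaussian laws}\label{sec:app}

We now apply the two characterizations to weak limits and then to the Gaussian family.

\subsection{Approximation and convergence of densities}

Weak closedness of $\cmMTP$ is stated in \cite[Theorem~3.2]{P}. The proof there tests
only disjoint noncomparable rectangles, of which there are none when $|A|=1$, so we
include a short argument. The converse uses Gaussian smoothing, which for $\MTP$
densities goes back to \cite[Proposition~3.7]{KR}.

\begin{theorem}\label{thm:closure}
The laws satisfying $\cmMTP(X_B\mid X_A)$ form the weak closure of the set of laws that
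satisfy $\cMTP(X_B\mid X_A)$ and have a strictly positive $C^\infty$ Lebesgue density.
\end{theorem}

\begin{proof}
Let $X^{(n)}\Rightarrow X$, with each $X^{(n)}$ satisfying \eqref{eq:cm}. Fix two boxes and
$y,y'$, and translate them all by $\delta\one$. For all but countably many $\delta>0$, the
four sets in \eqref{eq:cm} are continuity sets for $X$, so the translated inequality
holds for $X$. Their indicators converge pointwise to the untranslated ones as
$\delta\downarrow0$. Hence $X$ satisfies the box inequality, and Theorem~\ref{thm:rep}
shows that the class $\cmMTP$ is closed. It contains $\cMTP$ by
Theorem~\ref{thm:equiv}.

Conversely, let $X$ be as in Theorem~\ref{thm:rep}(iii). Put
$X^\varepsilon:=X+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector, and
let $\phi_\varepsilon$ be the $N(0,\varepsilon^2)$ density. The vector $X^\varepsilon$ has a
positive smooth density $p$, and
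\[
\int_{L_y}p(x,z)\,dz=\iint g(u,z)\prod_{i\in A}\phi_\varepsilon(x_i-q_i(u_i))
\prod_{j\in B}\phi_\varepsilon(y_j-z_j)\,dz\,\lambda_\Gamma(du).
\]
Since $(s,t)\mapsto\phi_\varepsilon(s-t)$ is $\MTP$, the integrand is $\MTP$ in $(x,y,u,z)$.
The four functions theorem in $z$, followed by Proposition~\ref{prop:four} in $u$, shows
that the left side is $\MTP$ in $(x,y)$. Dividing by the marginal densities of
$X_i^\varepsilon$, $i\in A$, gives $\cMTP(X^\varepsilon_B\mid X^\varepsilon_A)$. Finally,
$X^\varepsilon\Rightarrow X$ as $\varepsilon\downarrow0$.
\end{proof}

On the copula scale, weak convergence improves automatically. For bivariate laws,
convergence of the conditional distributions is known from \cite{SS} and
\cite[Theorem~20]{DM}. Let $O_*$ be the set of points of $(0,1)^k$ with distinct
coordinates. It is contained in $O_A$ for every law.

\begin{theorem}\label{thm:tv}
Let $X^{(n)}\Rightarrow X$, where $\cmMTP(X^{(n)}_B\mid X^{(n)}_A)$ holds and each
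$X_i^{(n)}$, $i\in A$, is uniform on $(0,1)$. Let $y=\infty$, or let $\PP(X_j=y_j)=0$ for all
$j\in B$. Then the Lebesgue densities on $O_*$ of
$M^{(n)}(\cdot,y):=\PP(X_A^{(n)}\in\cdot\,,X_B^{(n)}\leq y)$ converge in
$L^1_{\mathrm{loc}}(O_*)$ to that of $M(\cdot,y)$. If $\PP(X_A\in O_*)=1$, then
\[
\sup_{C\text{ Borel}}\bigl|M^{(n)}(C,y)-M(C,y)\bigr|\longrightarrow0.
\]
In particular, $\mMTP$ copulas that converge pointwise to an absolutely continuous
copula converge in total variation.
\end{theorem}

\begin{proof}
The limit is $\cmMTP$ by Theorem~\ref{thm:closure}. Let $p_n$ and $p$ be the densities
given by Lemma~\ref{lem:diff}. Each point of $O_*$ has a cube $W$ and a constant $\kappa$
that serve for all $n$. By the product form of $p_n$, the function $p_n\one_W$ is bounded
by $\kappa^m$ and has variation at most $(m+2)\kappa^m$ on each line parallel to an axis.
A translation by $\delta$ along an axis therefore changes it by at most
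$(m+2)\kappa^m|\delta|$ in $L^1$. By the Kolmogorov--Riesz theorem, $(p_n)$ is relatively
compact in $L^1(W)$. Since $M^{(n)}(Q,y)\to M(Q,y)$ for every box $Q$, its only limit point
is $p$.

For compact $E\subset O_*$, the supremum in the statement is at most
\[
\|p_n-p\|_{L^1(E)}+\PP(X_A^{(n)}\notin E)+\PP(X_A\notin E).
\]
By the first part, used also with $y=\infty$, this tends to $2\PP(X_A\notin E)$. That
limit can be made arbitrarily small when $\PP(X_A\in O_*)=1$.
\end{proof}

\subsection{Gaussian laws with arbitrary partition and rank}

A nondegenerate Gaussian density is $\MTP$ exactly when its precision matrix has
non-positive off-diagonal entries \cite{KR,R81}. This condition is shown in
\cite[Corollary~4.2]{P} to be equivalent to $\cmMTP(X_B\mid X_A)$ when $|B|=1$. In fact the
partition plays no role.

\begin{theorem}\label{thm:gauss}
Let $d\geq2$, and let $X$ be Gaussian with covariance matrix $\Sigma$, possibly singular,
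and positive variances. Let $I\subseteq[d]$ contain exactly one index from each class of
the relation $\operatorname{Corr}(X_i,X_j)=1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mMTP(X)$ holds.
\item[(ii)] $\cmMTP(X_B\mid X_A)$ holds for every partition into non-empty sets $A,B$.
\item[(iii)] $\cmMTP(X_B\mid X_A)$ holds for some such partition.
\item[(iv)] The distribution function of $X$ is $\MTP$.
\item[(v)] $\Sigma_{II}$ is invertible and its inverse has non-positive off-diagonal
entries.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follow by
specializing the sets \cite[Theorem~2.3]{P}. Under (v), $X_I$ has an $\MTP$ density, and
each $X_j$ is an increasing affine function of one coordinate of $X_I$. The resulting
map $\R^I\to\R^d$ preserves meets and joins, so the four functions theorem gives (i).

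Assume (iv), and centre $X$. The distribution function $F$ of $X_I$ is $\MTP$. Suppose
first that $\Theta:=\Sigma_{II}^{-1}$ exists, and let $p$ be the density of $X_I$. The set of
$x$ for which all coordinates of $\Theta x$ are negative is open and non-empty. For such
$x$ and $t>0$,
\[
F(tx)=p(tx)\,t^{-|I|}\int_{[0,\infty)^I}
\exp\Bigl(z^\top\Theta x-\frac{z^\top\Theta z}{2t^2}\Bigr)dz.
\]
As $t\to\infty$, the integral tends to $\prod_i|(\Theta x)_i|^{-1}$. Hence
$t^{-2}\log F(tx)\to-\frac12x^\top\Theta x$. Let $i\neq j$, let $\mathbf e_i,\mathbf e_j$ be the
unit vectors, and let $\delta>0$ be small. The $\MTP$ inequality at
$t(x+\delta\mathbf e_i)$ and $t(x+\delta\mathbf e_j)$ gives $\delta^2\Theta_{ij}\leq0$ in the limit.

It remains to prove invertibility. Let $Z$ be an independent standard Gaussian vector.
The distribution function of $X_I+\varepsilon Z$ is
$\int F(z)\prod_i\phi_\varepsilon(x_i-z_i)\,dz$, which is $\MTP$. By the nondegenerate case,
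$X_I+\varepsilon Z$ is $\mMTP$, and by Theorem~\ref{thm:closure} so is $X_I$. For $i\neq j$ in
$I$ the correlation is less than $1$, so $\PP(F_i(X_i)=F_j(X_j))=0$.
Lemma~\ref{lem:support} and Theorem~\ref{thm:equiv}, with an empty conditioned block, show
that $X_I$ has a Lebesgue density. Thus $\Sigma_{II}$ is invertible.
\end{proof}

\section{Discussion}\label{sec:disc}

\noindent\textit{Main findings.}
The set inequality \eqref{eq:cm} is always a pointwise inequality for a density, once
the reference measure is chosen correctly. The only possible singularities of the
conditioning block are exact ties $U_i=U_j$ at levels in the cut sets, and these are
visible in the bivariate margins. When the cut sets are null, the reference measure
can be taken to be a product measure, and the definitions of \cite{FW} and \cite{P}
coincide. Results proved for $\cMTP$ laws then apply without any check of continuity.
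By Theorem~\ref{thm:closure}, every weakly closed property of smooth $\cMTP$ laws extends
to all $\cmMTP$ laws.

\medskip
\noindent\textit{Open questions.}
The exponent $k^2$ in Lemma~\ref{lem:diag} was not optimized. Sharp bounds for an $\MTP$
copula density in terms of the gaps between coordinates would be of interest.
Corollary~\ref{cor:class} allows arbitrary cut systems but does not prescribe margins,
and we have not determined whether every cut system is the cut system of an $\mMTP$
copula. Finally, $\lambda_\Gamma$ is built from finitely many coordinates. It is natural to
ask what replaces it for totally positive stochastic processes.

\end{document}
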